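# Limits of bias reduction for Weibull tail-coefficient estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardes and Girard estimate the Weibull tail-coefficient by dividing the Hill statistic of the $k_n$ largest observations by a deterministic sequence, whose best choice depends on an unknown bias function $b$. We determine what other functions of the same observations can gain. Let the second-order parameter $\rho$ be negative. In the range of $k_n$ studied by these authors, and if $k_n\gg(\log\log n)^2$, nothing is gained at first order: along subsequences, and on average over shape and scale, every estimator is dominated by one of theirs for all $b$ simultaneously. A fixed fraction of the bias can be removed for all distributions satisfying the second-order condition if and only if $k_n$ is at least a positive power of $n$. We also find the threshold when $b$ is smooth, and the exact fraction of the bias that remains under a third-order bound. When $\rho=0$, no estimator removes a fixed fraction of the bias for all distributions, even from the whole sample.

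## 1 Introduction

Consider a sample of $n$ independent variables with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. The distribution has Weibull tail-coefficient $\theta>0$ when

**(A.1)** $1-F=\exp(-H)$ and $H^{\leftarrow}(t)=t^\theta\ell(t)$, with $\ell$ slowly varying.

Writing $\mathcal R_\rho$ for the regularly varying functions of index $\rho$, we use the second-order condition

**(A.2)** Near infinity, $\log\ell$ is locally absolutely continuous and $t\ell'(t)/\ell(t)=b(t)$ almost everywhere, where $b$ has constant sign, $b(t)\to0$ and $|b|\in\mathcal R_\rho$, $\rho\le0$.

This is the differentiated form of the condition in [4, 7], namely $\log(\ell(xt)/\ell(t))\sim b(t)K_\rho(x)$ uniformly for bounded $x>1$, where $K_\rho(x)=\int_1^xu^{\rho-1}du$.

Gardes and Girard [7] study the estimators

$$\hat\theta_n=\frac1{T_nk_n}\sum_{i=1}^{k_n}\log\frac{X_{n-i+1,n}}{X_{n-k_n+1,n}},\qquad \hat x_{p_n}=X_{n-k_n+1,n}\,\tau_n^{\hat\theta_n} \tag{1}$$

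of $\theta$ and of the quantile $x_{p_n}=H^\leftarrow(\log(1/p_n))$. Here $p_n<1/n$ and $\tau_n=\log(1/p_n)/\log(n/k_n)$. Put

$$\mu_0(t)=\int_0^\infty\frac{e^{-x}}{t+x}\,dx,\qquad a_n=\frac{\mu_0(\log(n/k_n))}{T_n}-1 .$$

Their Theorem 1 states that, under (A.1) and (A.2) or $b=0$, if $k_n\to\infty$, $k_n/n\to0$, $a_n\to0$ and $k_n^{1/2}b(\log(n/k_n))$ has a finite limit, then

$$k_n^{1/2}\big(\hat\theta_n-\theta-\theta a_n-b(\log(n/k_n))\big)\xrightarrow{d}\mathcal N(0,\theta^2). \tag{2}$$

If that limit is zero and $\tau_n$ is bounded, their Theorem 2 gives

$$\frac{k_n^{1/2}}{\log\tau_n}\Big(\frac{\hat x_{p_n}}{x_{p_n}}-\tau_n^{\theta a_n}\Big)\xrightarrow{d}\mathcal N(0,\theta^2). \tag{3}$$

We write $\hat\theta_n^{(1)}(k)$ for the estimator with $k$ order statistics and $a_n=0$.

The authors of [7] compare the asymptotic mean-square errors (AMSE) of three sequences $T_n$, and find that the ranking depends on the sign and size of $b$. They observe that a suitable $T_n$ would cancel the bias, but that a "universal" one is hard to choose because $b$ is unknown.

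We ask whether a universal sequence exists when $T_n$ may depend on the data. Call *$k_n$-estimator* any Borel function of $n$ and $\mathbf X_n=(X_{n-k_n+1,n},\dots,X_{n,n})$. This covers (1) with any $T_n$ computed from $\mathbf X_n$, as well as any rule selecting a smaller number of order statistics from $\mathbf X_n$. The table shows when some $k_n$-estimator has error at most $r|b(\log n)|$, with probability tending to one and with a fixed $r<1$, at every distribution in the class.

| Class of bias functions | Necessary and sufficient condition |
|---|---|
| $\rho<0$, $b$ smooth and of a given order | $k_nb^2(\log n)/\log^2n\to\infty$ |
| $\rho<0$, $b$ smooth up to a relative error $Dt^{-\gamma}$, $0<\gamma<1$ | $\liminf\ \log k_n/(\log n)^{1-\gamma}>2D/\lvert\rho\rvert$ |
| $\rho<0$, (A.2) only | $\liminf\ \log k_n/\log n>0$ |
| $\rho=0$ | impossible |

The comparison in [7] is made under the condition

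**(C.2)** $\log k_n/\log n\to0$.

By the third line, this is exactly the regime in which no universal sequence exists.

The closest lower bounds are those of Beirlant, Bouquiaux and Werker [1]. They use local asymptotic normality in Pareto-type and Weibull-type models to bound the rate of convergence and the variance of regular estimators. For Pareto-type tails, see also [10, 5] and the recent bounds for confidence sets in [13]. Our bounds include the bias and assume no regularity of the estimator. They also hold at distributions that do not move with $n$, so they apply to pointwise limit theorems such as (2).

On the constructive side, Henriques-Rodrigues, Caeiro and Gomes [11] cancel the bias with a tuning parameter that depends on $b$. Diebolt, Gardes, Girard and Guillou [4] estimate $b$ by least squares. We show that their theorem on asymptotic unbiasedness needs an additional assumption, and that no change of estimator can dispense with one.

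Section 2 shows that the AMSE given by (2) is a lower bound. Section 3 establishes the table, and Section 4 applies it to classical distributions. The proofs are in Section 5 and the Appendix.

## 2 A lower bound on the AMSE

Call a Borel function $g$ on $(0,\infty)$ *admissible* if it is bounded, $\inf g>-1$ and $\int_1^\infty|g(s)|\,ds/s<\infty$. Let

$$\phi_g(t)=\log t-\int_t^\infty g(s)\frac{ds}{s},$$

and let $F_{g,\theta,m}$ be the distribution with $\log H^\leftarrow=m+\theta\phi_g$. Its tail-coefficient is $\theta$ and its bias function is $b=\theta g$. Every distribution satisfying (A.1) and (A.2) with $\rho<0$ agrees near infinity with one of these. The choice $g=0$ gives the Weibull distributions.

A constant estimator is perfect at one value of $\theta$. We exclude such effects by averaging, as in Le Cam's treatment of superefficiency [12, Chapter 8]. Fix any absolutely continuous probability $\pi$ on $(0,\infty)\times\mathbb R$, however concentrated. Under $\mathbb P_g$, the pair $(\theta,m)$ has law $\pi$ and the sample is drawn from $F_{g,\theta,m}$. For a normalized error $Z_n$, put

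$$\mathcal E_g=\lim_{M\to\infty}\liminf_{n}\ \mathbb E_g\min(Z_n^2,M).$$

When $Z_n$ has a limit law, $\mathcal E_g$ is its second moment.

**Theorem 1.** *Suppose $k_n/n\to0$ and $k_n/(\log\log n)^2\to\infty$. Let $\mathcal G$ consist of $g=0$ and of all admissible $g$, ultimately of constant sign, such that $|g|\in\mathcal R_\rho$ for some $\rho<0$ and $k_n^{1/2}g(\log(n/k_n))$ has a finite limit $\lambda=\lambda(g)$.*

*i) Let $\tilde\theta_n$ be a $k_n$-estimator and $Z_n=k_n^{1/2}(\tilde\theta_n/\theta-1)$. Every subsequence has a further subsequence along which, for some $a\in\mathbb R$,*

$$\mathcal E_g\ge1+(a+\lambda)^2\quad\text{for all }g\in\mathcal G .$$

*ii) Suppose $p_n<1/n$ and $\tau_n\to\tau\in[1,\infty)$. Let $\tilde x_n>0$ be a $k_n$-estimator and $Z_n=k_n^{1/2}\log(\tilde x_n/x_{p_n})/(\theta\log\tau_n)$. The same conclusion holds with $\lambda$ replaced by $\chi\lambda$. Here $\chi=1-K_\rho(\tau)/\log\tau$, with $\chi=0$ if $\tau=1$ or $g=0$.*

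*In both cases, the estimator (1) with $a_n=ak_n^{-1/2}$ achieves equality for all $g\in\mathcal G$.*

The constant $a$ does not depend on $g$. At first order, any estimator is therefore dominated by a single deterministic sequence $T_n$.

Suppose that $\tilde\theta_n$ is scale invariant and is multiplied by $c$ when the data are raised to the power $c>0$, as in (1) and [4]. Then the law of $Z_n$ is free of $(\theta,m)$, and the bound holds at each distribution without averaging.

The lower restriction on $k_n$ cannot be dropped. Under $F_{g,\theta,m}$,

$$\frac{\log X_{n,n}}{\log\log n}=\theta+\frac{m+o_P(1)}{\log\log n},$$

so this estimator has $\mathcal E_g=0$ when $k_n=o((\log\log n)^2)$.

## 3 Cancellation of the bias

### 3.1 The number of order statistics required

For larger $k_n$ the bias dominates. We measure the fraction of it left by an estimator with

$$R(\tilde\theta,F)=\inf\big\{r>0:\ P_F\big(|\tilde\theta_n-\theta|>r|b(\log n)|\big)\to0\big\},$$

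where $\inf\emptyset=\infty$. For a class $\mathcal F$, let

$$R^*(\mathcal F)=\inf_{\tilde\theta}\ \sup_{F\in\mathcal F}R(\tilde\theta,F),$$

the infimum being over $k_n$-estimators. The limit in $n$ is taken first, so no uniformity in $F$ is required of the estimator.

The benchmark is the value $1$. By Lemma 5 below,

$$k_n^{1/2}|b(\log n)|\to\infty\quad\Longrightarrow\quad \hat\theta_n^{(1)}\big(\min(k_n,\lfloor e^{\sqrt{\log n}}\rfloor)\big)\ \text{ has } R=1. \tag{4}$$

Call $\beta$ *smooth of index $\rho$* if it is non-zero and $C^1$ near infinity, $\beta(t)\to0$ and $t\beta'(t)/\beta(t)\to\rho$. We shall use the third-order bound

**(A.3)** $b=\beta\cdot(1+\xi)$, where $\beta$ is smooth of index $\rho$ and $\limsup_{t\to\infty}t^\gamma|\xi(t)|\le D$.

Three classes are considered:

- $\mathcal F_\rho$ contains all distributions satisfying (A.1) and (A.2) with index $\rho$.
- $\mathcal F_{\rho,\gamma,D}$ contains those that also satisfy (A.3) for some $\beta$.
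- For a given smooth $\beta$, $\mathcal S_\beta$ contains those for which $b$ is smooth and $b/\beta$ has a limit in $(0,\infty)$.

Every $b$ in (A.2) is asymptotically equivalent to a smooth function [2, Theorem 1.8.2], so $\mathcal F_\rho=\mathcal F_{\rho,0,0}$.

**Theorem 2.** *Suppose $\rho<0$, $k_n\le n$ and $k_n\to\infty$.*

*i) Let $\beta$ be smooth of index $\rho$. If $k_n^{1/2}|\beta(\log n)|/\log n\to\infty$, then $R^*(\mathcal S_\beta)=0$. Otherwise $R^*(\mathcal S_\beta)\ge1$.*

*ii) Let $0<\gamma<1$, $D>0$ and $\kappa=\liminf\log k_n/(\log n)^{1-\gamma}$. If $0<\kappa\le\infty$, then*

$$R^*(\mathcal F_{\rho,\gamma,D})=\min\Big(1,\frac{2D}{|\rho|\kappa}\Big).$$

*If $\kappa=0$, then $R^*(\mathcal F_{\rho,\gamma,D})\ge1$.*

*iii) If $\liminf\log k_n/\log n>0$, then $R^*(\mathcal F_\rho)=0$. Otherwise $R^*(\mathcal F_\rho)\ge1$.*

The lower bounds allow the estimator to know $\rho$. By (4), each inequality $R^*\ge1$ is an equality when $k_n^{1/2}|b(\log n)|\to\infty$ throughout the class.

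The thresholds arise as follows. The vector $\mathbf X_n$ gives access to $\theta+b$ on a window of length about $\log k_n$ near $\log n$. Only the variation of $b$ across this window separates $b$ from $\theta$, and its relative size is about $|\rho|\log k_n/\log n$. Sampling noise can hide this variation, and so can the remainder $\xi$.

When $\rho=0$, neither smoothness nor the use of all observations helps.

**Theorem 3.** *Let $\tilde\theta_n$ be any estimator based on the whole sample. There are $F\in\mathcal F_0$, with $b$ smooth, positive and non-increasing, and a subsequence along which*

$$P_F\big(|\tilde\theta_n-\theta|>r\,b(\log n)\big)\to1\quad\text{for every }r<1 .$$

*Consequently, $R^*(\mathcal F_0)=1$ for $k_n=n$.*

This is a statistical counterpart of the theorem of Delahaye and Germain-Bonne [3] that no single method accelerates all logarithmically convergent sequences. The proof adapts their idea of building the counterexample in stages.

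### 3.2 An estimator reaching the bounds

For $k'<k\le n^{1/2}$, put $t=\log(n/k)$, $t'=\log(n/k')$ and

$$\Delta_n=\hat\theta_n^{(1)}(k')-\hat\theta_n^{(1)}(k),\qquad \hat\rho_n=\frac{\log\big(t|\Delta_n|/(t'-t)\big)}{\log t},$$

$$\check\theta_n=\hat\theta_n^{(1)}(k)-\frac{\Delta_n}{(t'/t)^{\hat\rho_n}-1}.$$

Estimators are set to $1$ when undefined. This is an extrapolation of generalized jackknife type [9]. Estimating $\rho$ by a ratio of logarithms is in the spirit of [6].

**Proposition 1.** *Let $F\in\mathcal F_\rho$ with $\rho<0$, and let $k\le n^{1/2}$.*

*i) If $b$ is smooth, $k^{1/2}|b(\log n)|/\log n\to\infty$ and $k'=\lfloor k/2\rfloor$, then $R(\check\theta,F)=0$.*

*ii) Suppose (A.3) holds with $0<\gamma<1$, or with $\gamma=D=0$. Let $\log k\sim\kappa(\log n)^{1-\gamma}$ with $0<\kappa<\infty$, and let $k'=\lfloor e^{\sqrt{\log k}}\rfloor$. If $q=2D/(|\rho|\kappa)<1$, then $R(\check\theta,F)\le q$.*

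### 3.3 Two consequences

**Corollary 1.** *Suppose $\rho<0$, $k_n\to\infty$ and $k_n/n\to0$.*

*i) Assume (C.2). For every rule deciding the ultimate sign of $b$ from $\mathbf X_n$, there is $F\in\mathcal F_\rho$ at which the error probability has upper limit at least $1/2$.*

*ii) Let $\beta$ be smooth of index $\rho$, put $v_n=k_n^{1/2}/\log(n/k_n)$, and suppose $v_n\beta(\log(n/k_n))\to\Lambda\in\mathbb R\setminus\{0\}$. No $k_n$-estimator satisfies*

$$v_n(\tilde\theta_n-\theta)\xrightarrow{d}\mathcal N(0,\theta^2) \tag{5}$$

*for all $F\in\mathcal F_\rho$ such that $b/\beta$ has a limit in $(0,\infty)$.*

For $-1<\rho<0$, Theorem 3 of [7] ranks the choice $T_n=1/\log(n/k_n)$ first exactly when $b$ is ultimately positive. By i), the winner of that comparison cannot be consistently identified from $\mathbf X_n$ over the whole class.

Theorem 3 of [4], in its arXiv version, asserts (5) for a least-squares $k_n$-estimator under (A.1) and (A.2) with $\rho<0$, whenever $t|b(t)|\to\infty$ and $v_nb(\log(n/k_n))$ has a finite non-zero limit. Part ii) with $\beta(t)=(\log t)/t$ shows that these assumptions are insufficient, even when the value $\rho=-1$ used by that estimator is correct. In the proof given there, a remainder $o_P(b)$ is neglected although it is multiplied by weights of order $\log(n/k_n)$.

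## 4 Examples

**Gamma distribution** with shape $s\ne1$. We may take unit scale. Then $\theta=1$ and $H(x)=x+(1-s)\log x+O(1)$. The function

$$M(x)=1/H'(x)=\int_0^\infty(1+y/x)^{s-1}e^{-y}dy$$

satisfies $M(x)=1+O(1/x)$ and $M'(x)=O(1/x^2)$. Since $b(H(x))=H(x)M(x)/x-1$,

$$b(t)\sim(1-s)\frac{\log t}{t},\qquad \frac{d}{dx}b(H(x))=-\frac{b(H(x))}{x}+O(x^{-2}).$$

Thus $b$ is smooth of index $-1$. In $\mathcal S_b$, the bias can be cancelled if and only if $k_n\gg(\log n)^4/(\log\log n)^2$, whereas (2) covers only $k_n=O((\log n/\log\log n)^2)$.

**Absolute centered Gaussian distribution.** This is a multiple of the square root of a Gamma variable with shape $1/2$. Hence $b(t)\sim(\log t)/(4t)$ is smooth, and the threshold is the same.

**Hall-type distributions** [4]. If $H^\leftarrow(t)=t^\theta(1+t^\rho)$ for large $t$, with $\rho<0$, then $b(t)=\rho t^\rho/(1+t^\rho)$ is smooth. The threshold in $\mathcal S_b$ is $k_n\gg(\log n)^{2+2|\rho|}$.

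## 5 Proofs

We write $k$ for $k_n$ and put $t_n=\log(n/(k+k^{2/3}))$. The sample is represented as $X_i=H^\leftarrow(E_i)$, with $E_i$ independent standard exponential variables. The number of $E_i$ above $t_n$ is binomial with mean $k+k^{2/3}$. When $k\to\infty$ and $k/n\to0$, Chebyshev's inequality gives

$$P(E_{n-k+1,n}>t_n)\to1. \tag{6}$$

Distances between laws are in total variation.

### 5.1 Preliminary lemmas

The lemmas are proved in the Appendix, and all of them may be applied along subsequences.

Let $g$ and $\bar g$ be admissible. We say that $g$ is *matched to* $\bar g$ with parameters $(d_n,e_n,\varepsilon_n)$ if $d_n\to0$, $e_n\to0$, and the laws of

$$\big(\phi_g(E_{n-i+1,n})\big)_{i\le k}\quad\text{and}\quad\big(e_n+(1+d_n)\phi_{\bar g}(E_{n-i+1,n})\big)_{i\le k}$$

are within $\varepsilon_n$ of each other. The first lemma shows that a matching transfers a bias to every estimator.

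**Lemma 1.** *If $g$ is matched to $\bar g$, the law of $(\mathbf X_n,(1+d_n)\theta,m+\theta e_n)$ under $\mathbb P_g$ is within $\varepsilon_n+o(1)$ of the law of $(\mathbf X_n,\theta,m)$ under $\mathbb P_{\bar g}$. In particular, for any $k_n$-estimator, the law of $\tilde\theta_n/\theta$ under $\mathbb P_g$ is within $\varepsilon_n+o(1)$ of that of $(1+d_n)\tilde\theta_n/\theta$ under $\mathbb P_{\bar g}$.*

The next two lemmas provide matchings. In the first, the variation of the bias function is hidden by the noise. In the second, it is hidden by the remainder in (A.3).

**Lemma 2.** *Let $g$ be admissible with $g(t)\log t\to0$. Suppose $k\to\infty$, (C.2), $k^{1/2}\delta_n=O(1)$ and*

$$|g(t_n+x)-g(t_n)|\le\delta_n(1+x)\quad\text{for }0\le x\le2\log k .$$

*Then $g$ is matched to $0$ with*

$$d_n=g(t_n),\qquad e_n=\phi_g(t_n)-(1+d_n)\log t_n,\qquad\varepsilon_n=Ck^{1/2}\delta_n+o(1),$$

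*where $C$ is an absolute constant.*

**Lemma 3.** *Let $\beta$ be smooth of index $\rho<0$, $k\to\infty$ and $0\le\gamma<1$. Suppose $\kappa=\liminf\log k/(\log n)^{1-\gamma}$ is finite, and is zero if $\gamma=0$. There are a subsequence and admissible functions $g_c$, $c\ne0$, such that:*

*i) $g_c\sim c\beta$, and $F_{g_c,\theta,m}\in\mathcal F_{\rho,\gamma,D_c}$ for all $(\theta,m)$, where $D_c=|1-1/c|\,|\rho|\kappa/2$;*

*ii) along the subsequence, $g_c$ is matched to $g_1$ with $d_n=(c-1+o(1))\beta(\log n)$ and $\varepsilon_n\to0$.*

The variance bound is a form of the van Trees inequality [8] with bounded test functions.

**Lemma 4.** *Let $k$ and $Z_n$ be as in either part of Theorem 1. If $Z_n\xrightarrow{d}Z$ under $\mathbb P_0$ and $\mathbb EZ^2<\infty$, then $\operatorname{Var}Z\ge1$.*

The last lemma expands $\hat\theta_n^{(1)}$ without any restriction on $k^{1/2}b$.

**Lemma 5.** *Suppose (A.1) and (A.2) hold with $b=\beta\cdot(1+\xi)$, where $\beta$ is smooth of index $\rho\le0$ and $\xi\to0$. If $k\to\infty$ and $k/n\to0$, then, with $t=\log(n/k)$,*

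$$\hat\theta_n^{(1)}(k)=\theta+\beta(t)\Big(1+\frac{\rho+o(1)}{t}+\zeta(t)\Big)+O_P(k^{-1/2}),$$

*where $|\zeta(t)|\le(1+o(1))\sup_{s\ge t}|\xi(s)|$.*

### 5.2 Proofs of the main results

**Proof of Theorem 1.** Extract a subsequence along which $Z_n$ converges in law under $\mathbb P_0$ to a variable $Z$ with values in $[-\infty,\infty]$. Put $a=\mathbb EZ$ if $\mathbb EZ^2<\infty$, and $a=0$ otherwise. Neither choice involves $g$.

Let $g\in\mathcal G$, $g\neq0$. Since $k^{1/2}g(\log(n/k))$ is bounded and $|g|$ is regularly varying, $\log k=O(\log\log n)$. The uniform convergence theorem [2, Theorem 1.5.2] gives $k^{1/2}g(t_n)\to\lambda$ and

$$\delta_n:=\sup_{0\le x\le2\log k}|g(t_n+x)-g(t_n)|=o(|g(t_n)|)=o(k^{-1/2}).$$

By Lemma 2, $g$ is matched to $0$ with $d_n=g(t_n)$ and $\varepsilon_n\to0$.

i) By Lemma 1, the law of $Z_n$ under $\mathbb P_g$ is within $o(1)$ of that of $(1+d_n)Z_n+k^{1/2}d_n$ under $\mathbb P_0$. Hence $Z_n\xrightarrow{d}Z+\lambda$ under $\mathbb P_g$, and $\mathcal E_g=\mathbb E(Z+\lambda)^2$. This also holds for $g=0$. The last quantity is either infinite or equal to $\operatorname{Var}Z+(a+\lambda)^2$, and Lemma 4 gives the bound.

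ii) Let $y_n=\log(1/p_n)$. We have $t_n=\log(n/k)+o(1)$ and $\tau_n\ge1+\log k/\log(n/k)$, so

$$\log(y_n/t_n)\sim\log\tau_n. \tag{7}$$

The true log-quantile is $m+\theta\phi_g(y_n)$. That of the Weibull distribution with parameters $((1+d_n)\theta,m+\theta e_n)$ exceeds it by $\theta B_n$, where

$$B_n=e_n+(1+d_n)\log y_n-\phi_g(y_n)=\int_{t_n}^{y_n}\big(g(t_n)-g(s)\big)\frac{ds}s .$$

Uniform convergence yields

$$B_n=g(t_n)\big\{(1+o(1))\log(y_n/t_n)-K_\rho(y_n/t_n)\big\},$$

so $k^{1/2}B_n/\log\tau_n\to\chi\lambda$. By Lemma 1, the law of $Z_n$ under $\mathbb P_g$ is within $o(1)$ of that of $(1+d_n)Z_n+k^{1/2}B_n/\log\tau_n$ under $\mathbb P_0$. Its limit is thus the law of $Z+\chi\lambda$, and we conclude as in i).

Finally, for the estimators (1) with $a_n=ak^{-1/2}$, relations (2) and (3) at $b=0$ give $Z\sim\mathcal N(a,1)$. The limits just obtained then yield equality for every $g\in\mathcal G$. ∎

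**Proof of Proposition 1.** In case i), take $\beta=b$, $\xi=0$ and $q=0$. In both cases, $h=t'-t\ge\log2$ for large $n$, and $1<t'/t\le2$. Note that

$$\frac{x^{\rho'}-1}{x^\rho-1}\to1\quad\text{as }\rho'\to\rho,\ \text{uniformly in }x\in(1,2]. \tag{8}$$

Let $A_n=\beta(t)((t'/t)^\rho-1)$, so that $|A_n|\asymp|\beta(t)|h/t$. We apply Lemma 5 to $k'$ and $k$, and subtract term by term.

- Smoothness gives $\beta(t')/\beta(t)=(t'/t)^{\rho+o(1)}$. By (8), $\beta(t')-\beta(t)\sim A_n$.
- The terms in $1/t$ and $1/t'$ differ by $O(|\beta(t)|h/t^2)+o(|\beta(t)|/t)=o(A_n)$.
- The random terms are $O_P(k'^{-1/2})=o_P(A_n)$. This holds by assumption in case i). In case ii), $k'$ exceeds every power of $\log n$.
- The terms in $\zeta$ vanish in case i). If $\gamma=D=0$, they are $o(\beta(t))=o(A_n)$, since $h\asymp t$. If $\gamma>0$, then $t'\sim t\sim\log n$ and they total at most $(2D+o(1))t^{-\gamma}|\beta(t)|$, while $|A_n|\sim|\rho|\kappa t^{-\gamma}|\beta(t)|$.

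Hence $\Delta_n=A_n(1+u_n)$ with $|u_n|\le q+o_P(1)$. Since $q<1$,

$$\hat\rho_n=\frac{\log|\beta(t)|+O_P(1)}{\log t}\xrightarrow{P}\rho .$$

By (8), the term subtracted in $\check\theta_n$ equals $\beta(t)(1+u_n+o_P(1))$. Lemma 5 also gives $\hat\theta_n^{(1)}(k)-\theta=\beta(t)(1+o_P(1))$. Therefore

$$|\check\theta_n-\theta|\le(q+o_P(1))|\beta(t)| .$$

The result follows because $|\beta(t)|\asymp|b(\log n)|$ in all cases, and $\beta(t)\sim b(\log n)$ when $q>0$. ∎

**Proof of Theorem 2.** *Upper bounds.* An estimator may use fewer than $k_n$ order statistics.

For i), apply Proposition 1 i) with $\min(k_n,\lfloor n^{1/2}\rfloor)$ of them. For iii), apply Proposition 1 ii) with $\gamma=D=0$ and $\lfloor n^{\kappa'}\rfloor$ of them, where $\kappa'>0$ is small.

For ii) with $\kappa>0$, (4) gives $R^*\le1$. If $\kappa>2D/|\rho|$, apply Proposition 1 ii) with $\lfloor\exp(\kappa'(\log n)^{1-\gamma})\rfloor$ order statistics, and let $\kappa'\uparrow\kappa$.

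*A common step for the lower bounds.* Let $\beta$ be smooth of index $\rho$, and suppose that a $k_n$-estimator satisfies $R(\tilde\theta,F)<r$ throughout the class. Put

$$V_n=\frac{1-\tilde\theta_n/\theta}{\beta(\log n)} .$$

Suppose that $g\sim c\beta$ with $c>0$, that all $F_{g,\theta,m}$ belong to the class, and that $g$ is matched to $\bar g$ with $d_n/\beta(\log n)\to d$. By dominated convergence,

$$\mathbb P_g\big(|\tilde\theta_n/\theta-1|\le r|g(\log n)|\big)\to1 .$$

Moreover,

$$(1+d_n)\tilde\theta_n/\theta-1=d_n-(1+d_n)\beta(\log n)V_n.$$

Lemma 1 therefore gives

$$\mathbb P_{\bar g}\big(|V_n-d|\le rc+o(1)\big)\ge1-\varepsilon_n-o(1). \tag{9}$$

*Lower bound in i).* Suppose $r<1$. Work along a subsequence on which $k^{1/2}|\beta(\log n)|/\log n\le\Lambda<\infty$. Then $\log k=O(\log\log n)$ and $t_n\sim\log n$. Modify $\beta$ on a bounded set so that $|\beta|\le1/2$.

For $0<c\le1$, Lemma 2 applies to $g=c\beta$ with $\delta_n=2c|\rho\beta(\log n)|/\log n$. Thus (9) holds with $\bar g=0$, $d=c$ and $\varepsilon_n\le2C|\rho|\Lambda c+o(1)$.

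Choose $c_1\in(0,1]$ with $2C|\rho|\Lambda c_1\le1/3$, and then $0<c_2<c_1(1-r)/(1+r)$. For large $n$, the two corresponding events in (9) are disjoint. Each has $\mathbb P_0$-probability at least $2/3-o(1)$, a contradiction.

*Lower bounds in ii) and iii).* For iii), set $\gamma=D=\kappa=0$. For ii), we may assume $\kappa<\infty$. Let $q=2D/(|\rho|\kappa)$, with $q=\infty$ whenever $\kappa=0$, and suppose $r<\min(1,q)$.

Choose $q'\in(r,\min(1,q))$, and put $c_+=1/(1-q')$ and $c_-=1/(1+q')$. Then $c_\pm-1=\pm q'c_\pm$. Apply Lemma 3 with $\beta(t)=t^\rho$. Since $D_{c_\pm}=q'|\rho|\kappa/2\le D$, the distributions built on $g_{c_\pm}$ belong to the class.

Along the subsequence of Lemma 3, (9) holds with $\bar g=g_1$, $c=c_\pm$, $d=\pm q'c_\pm$ and $\varepsilon_n\to0$. As $q'>r$, the choice $c_+$ gives $\mathbb P_{g_1}(V_n>0)\to1$, while $c_-$ gives $\mathbb P_{g_1}(V_n<0)\to1$. This is a contradiction. ∎

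**Proof of Theorem 3.** We construct a non-increasing $C^1$ function $G:(0,\infty)\to[1,3]$ and take $H^\leftarrow(t)=\exp\int_1^tG(s)\,ds/s$.

At the beginning of stage $j\ge3$, $G$ is defined on $(0,s_j]$ and is constant near $s_j$. We also have a compact interval $I_j$ of positive length $|I_j|$, with $\max I_j<G(s_j)$. To start, take $s_3=1$, $G=3$ on $(0,1]$ and $I_3=[1,2]$.

Let $z_j$ be the midpoint of $I_j$, and put

$$\theta_{j,i}=z_j-|I_j|(3j)^{-i}\quad(1\le i\le j),\qquad h_j=z_j-\theta_{j,j}.$$

Consider the $j$ intervals

$$B_{j,i}=\big\{x:\ |x-\theta_{j,i}|\le(1-1/j)(z_j-\theta_{j,i})\big\}.$$

They are disjoint, because $(z_j-x)/(z_j-\theta_{j,i})\in[1/j,2)$ on $B_{j,i}$.

Extend $G$ so that it decreases to $z_j$ while $t|G'(t)|\le h_j/j$. This is possible on a bounded interval because $\int^\infty dt/t=\infty$. Choose $n_j$ with $\log n_j$ beyond that interval, and keep $G=z_j$ up to $s_{j+1}=2\log n_j$.

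Let $P_j$ refer to the distribution obtained by keeping $G=z_j$ forever. There is an index $i=i_j$ such that $P_j(\tilde\theta_{n_j}\in B_{j,i})\le1/j$. Let $I_{j+1}$ have center $\theta_{j,i_j}$ and radius $h_j/(2j)$. It is contained in $I_j$ and lies below $z_j$, so the induction continues.

The intervals $I_j$ shrink to a point $\theta$, and $b=G-\theta$ is positive, non-increasing and tends to zero. On $[s_j,s_{j+1}]$ we have $b\ge z_j-\theta\ge h_j/2$, so $t|b'(t)|/b(t)\le2/j$. Thus $b$ is smooth of index $0$, and $F\in\mathcal F_0$ has coefficient $\theta$.

Since $b(\log n_j)=z_j-\theta$ and $|\theta-\theta_{j,i_j}|\le h_j/(2j)$, the inequality $|x-\theta|\le(1-2/j)b(\log n_j)$ implies $x\in B_{j,i_j}$. The samples of size $n_j$ built from the same $E_i$ under $F$ and under $P_j$ coincide unless some $E_i$ exceeds $2\log n_j$. Therefore

$$P_F\big(|\tilde\theta_{n_j}-\theta|\le(1-2/j)\,b(\log n_j)\big)\le\frac1j+\frac1{n_j}\to0 .$$

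The last assertion of the theorem follows from this and (4). ∎

**Proof of Corollary 1.** i) Apply Lemma 3 with $\gamma=0$ and $\beta(t)=t^\rho$. By Lemma 1, the distance between the laws of $\mathbf X_n$ under $\mathbb P_{g_1}$ and $\mathbb P_{g_{-1}}$ tends to zero along a subsequence. The functions $g_1$ and $g_{-1}$ ultimately have opposite signs, so along this subsequence the two averaged error probabilities sum to at least $1-o(1)$. One of them has upper limit at least $1/2$. By the reverse Fatou lemma, the same is true at some fixed $(\theta,m)$.

ii) The assumption implies $\log k=O(\log\log n)$, so Lemma 3 applies with $\gamma=0$. If (5) held as stated, $v_n(\tilde\theta_n/\theta-1)$ would converge in law to $\mathcal N(0,1)$ under both $\mathbb P_{g_1}$ and $\mathbb P_{g_2}$. Along a subsequence, however, $g_2$ is matched to $g_1$ with $v_nd_n\to\Lambda$ and $\varepsilon_n\to0$. Lemma 1 then forces the limit $\mathcal N(\Lambda,1)$ under $\mathbb P_{g_2}$, a contradiction. ∎

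## Appendix: proof of lemmas

**Proof of Lemma 1.** Put $(\theta',m')=((1+d_n)\theta,m+\theta e_n)$. Then

$$m+\theta\big(e_n+(1+d_n)\phi_{\bar g}\big)=m'+\theta'\phi_{\bar g}.$$

Hence, for every $(\theta,m)$, the laws of $\mathbf X_n$ under $F_{g,\theta,m}$ and $F_{\bar g,\theta',m'}$ are within $\varepsilon_n$.

It remains to show that the law of $(\theta',m')$ tends to $\pi$ in total variation. This law is the image of $\pi$ under a linear map tending to the identity. The convergence is clear when $\pi$ has a continuous, compactly supported density, and follows in general by approximation in $L^1$. ∎

**Proof of Lemma 2.** Write $t=t_n$ and $w=2\log k$. We have $d_n\to0$ and $e_n=-d_n\log t+o(1)\to0$. For large $n$, $w\le t$ and $1+d_n\ge1/2$.

Define an increasing, locally absolutely continuous bijection $\psi$ of $(0,\infty)$ by

- $\psi(s)=s$ for $s\le t$,
- $\phi_g(s)=e_n+(1+d_n)\log\psi(s)$ for $t\le s\le t+w$,
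- $\psi'(s)=1$ for $s>t+w$.

By (6) and $ne^{-t-w}\le2/k$, the $k$ largest $E_i$ lie in $[t,t+w]$ with probability tending to one. It therefore suffices to bound the distance between the laws of $(\psi(E_i))_{i\le n}$ and $(E_i)_{i\le n}$.

On $[t,t+w]$,

$$\psi(s)=se^{\Omega(s)},\qquad\psi'(s)=e^{\Omega(s)}\frac{1+g(s)}{1+g(t)}\ \text{ a.e.},$$

where

$$\Omega(s)=\frac1{1+d_n}\int_t^s\big(g(y)-g(t)\big)\frac{dy}y,\qquad|\Omega(t+x)|\le\frac{2\delta_nx(1+x)}t .$$

Let $\Gamma(s)=\frac12\big(s-\psi(s)+\log\psi'(s)\big)$, which vanishes for $s<t$. Since $\delta_n(1+w)^2\to0$ and $w\le t$, the formulas above show that $\Gamma\to0$ uniformly outside a null set, and that

$$|\Gamma(t+x)|\le C_1\delta_n(1+x)^2\quad\text{for almost all }x\ge0.$$

Here and below, $n$ is large and $C_1,C_2$ are absolute constants. The squared Hellinger distance between $\psi(E_1)$ and $E_1$ is

$$\int_0^\infty\Big(e^{-s/2}-e^{-\psi(s)/2}\psi'(s)^{1/2}\Big)^2ds=\int_t^\infty e^{-s}\big(1-e^{\Gamma(s)}\big)^2ds\le C_2\delta_n^2e^{-t}.$$

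Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. As $ne^{-t}\le2k$, the distance between the two samples is at most $(2C_2k)^{1/2}\delta_n$. ∎

**Proof of Lemma 3.** We may assume that $\beta$ is bounded and continuous on $(0,\infty)$. Take a subsequence $(n_j)$ realizing the lower limit $\kappa$, and define

$$J_j=\big[t_{n_j},\ \log n_j+(\log k_{n_j})^{1/2}\big]=[s_j-w_j,s_j+w_j].$$

Then $2w_j\sim\log k_{n_j}$ and $s_j\sim\log n_j$. Hence $w_j=o(s_j)$ and $w_j/s_j^{1-\gamma}\to\kappa/2$. After thinning the subsequence, the intervals $J_j'=[s_j-2w_j,s_j+2w_j]$ are disjoint subsets of $(0,\infty)$.

Let $\omega$ be the continuous function equal to $s_j$ on $J_j$, equal to the identity outside $\bigcup_jJ_j'$, and affine on the two remaining pieces of each $J_j'$. Then $|\omega(t)-t|\le w_j$ on $J_j'$. Define

$$1+g_c(t)=\exp\big\{\beta(t)+(c-1)\beta(\omega(t))\big\}.$$

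i) The function $\beta_c=e^{c\beta}-1$ is smooth of index $\rho$ and equivalent to $c\beta$. Since $\omega(t)\sim t$ and $\beta$ is smooth,

$$\frac{g_c(t)}{\beta_c(t)}-1=(1+o(1))\Big(1-\frac1c\Big)\Big(\frac{\beta(\omega(t))}{\beta(t)}-1\Big)=\Big(1-\frac1c\Big)(\rho+o(1))\frac{\omega(t)-t}t .$$

Thus $g_c\sim c\beta$, $g_c$ is admissible, and $\limsup t^\gamma|g_c(t)/\beta_c(t)-1|\le D_c$.

ii) For $n=n_j$, put $1+d_n=\exp\{(c-1)\beta(s_j)\}$, so that $d_n=(c-1+o(1))\beta(\log n)$. On $J_j$ we have $1+g_c=(1+d_n)(1+g_1)$. Hence $\phi_{g_c}=e_n+(1+d_n)\phi_{g_1}$ on $J_j$ for a constant $e_n$. Evaluation at $s_j$ gives $e_n=-d_n\log s_j+o(1)\to0$.

Finally,

$$P\big(E_{n,n}>\log n+(\log k)^{1/2}\big)\le\exp\big(-(\log k)^{1/2}\big)\to0 .$$

Together with (6), this shows that the $k$ largest $E_i$ lie in $J_j$ with probability tending to one. On this event, the two vectors in the definition of matching are equal. ∎

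**Proof of Lemma 4.** We show that, for every compactly supported $C^1$ function $f$,

$$\limsup_n\big\{(\mathbb E_0f'(Z_n))^2-\mathbb E_0f^2(Z_n)\big\}\le0. \tag{10}$$

This implies $(\mathbb Ef'(Z))^2\le\mathbb Ef^2(Z)$. The lemma follows by taking $f(z)=(z-\mathbb EZ)f_0(z/M)$, where $f_0$ is a smooth cutoff equal to $1$ near $0$, and letting $M\to\infty$.

Changing $\pi$ by $\varepsilon$ in total variation changes the law of $Z_n$ by at most $\varepsilon$, for every $n$. It is thus enough to prove (10) when $(\eta,m)=(\log\theta,m)$ has density $\varphi^2$, with $\varphi$ compactly supported and $C^1$.

Write $t=t_n$, and put

$$u=m+\theta\log t,\qquad W_i=(\log X_i-u)_+=\theta\log\big(\max(E_i,t)/t\big).$$

By (6), computing the estimator from the variables $\exp(u+W_i)$ changes it with probability tending to zero. We may therefore treat it as a function of $(u,W)$.

Let $p(\eta,u,w)$ be the joint density of $(\eta,u,W)$, each $W_i$ being dominated by Lebesgue measure plus a unit mass at $0$. It is $C^1$ and compactly supported in $\eta$. The pair $(\eta,u)$ has density $\varphi^2(\eta,u-e^\eta\log t)$. Given this pair, the $W_i$ are independent and vanish with probability $1-e^{-t}$. Given also $W_i>0$, the ratio $W_i/\theta$ has density $te^v\exp(-t(e^v-1))$, $v>0$. Differentiation gives

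$$S:=\partial_\eta\log p=S_0+\sum_{i=1}^n\mathbf 1_{\{E_i>t\}}J(E_i-t),$$

where

$$S_0=\frac{2(\partial_1\varphi-e^\eta\log t\ \partial_2\varphi)}{\varphi},\qquad J(x)=(t+x-1)\log(1+x/t)-1 .$$

We have $\mathbb E_0S_0^2=O(\log^2t)=o(k)$. Integration by parts gives $\int_0^\infty J(x)e^{-x}dx=0$. Moreover, $J(x)\to x-1$ as $t\to\infty$, and $|J(x)|\le1+x+x^2$ for $t\ge1$. Hence $\int_0^\infty J^2(x)e^{-x}dx\to1$. Since $ne^{-t}\sim k$, we obtain $\mathbb E_0S^2\sim k$.

For fixed $(u,w)$,

$$\partial_\eta Z_n=-Z_n-c_nk^{1/2},\qquad c_n\to1.$$

In part i) of Theorem 1, $c_n=1$. In part ii), $\log x_{p_n}=u+\theta\log(y_n/t)$, so $c_n=\log(y_n/t)/\log\tau_n$, which tends to $1$ by (7). Integrating $\partial_\eta(f(Z_n)p)$ over all the variables gives

$$c_nk^{1/2}\,\mathbb E_0f'(Z_n)+\mathbb E_0\big[Z_nf'(Z_n)\big]=\mathbb E_0\big[f(Z_n)S\big].$$

The second term is bounded. Dividing by $k^{1/2}$ and applying the Cauchy–Schwarz inequality proves (10). ∎

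**Proof of Lemma 5.** Near infinity, $\phi=\log H^\leftarrow$ satisfies $0\le\phi'(s)=(\theta+b(s))/s\le2\theta/s$ almost everywhere. Let $U=E_{n-k+1,n}$. By Rényi's representation, $U=t+O_P(k^{-1/2})$ and, given $U$, the $k-1$ excesses over $U$ are distributed as an ordered standard exponential sample.

For large $U$, the Hill statistic $k^{-1}\sum_{i\le k}(\phi(E_{n-i+1,n})-\phi(U))$ thus has conditional variance at most $8\theta^2/(kU^2)$. Its conditional mean is $(1-1/k)\Phi(U)$, where

$$\Phi(s)=\int_0^\infty\phi'(s+x)e^{-x}dx .$$

Since $\Phi'=\Phi-\phi'=O(1/s)$ almost everywhere, the Hill statistic equals $\Phi(t)+O_P(k^{-1/2}/t)$. Dividing by $\mu_0(t)\sim1/t$ gives

$$\hat\theta_n^{(1)}(k)=\theta+\int_0^\infty b(t+x)\nu_t(x)\,dx+O_P(k^{-1/2}),\qquad\nu_t(x)=\frac{e^{-x}}{(t+x)\mu_0(t)} .$$

The probability density $\nu_t$ tends to $e^{-x}$ and is ultimately at most $2e^{-x}$.

By smoothness, $t(\beta(t+x)/\beta(t)-1)\to\rho x$. For large $t$, this quantity is at most $(|\rho|+1)x$ in absolute value, because $|\beta(s)|/s$ is ultimately decreasing. Dominated convergence yields

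$$\int_0^\infty\beta(t+x)\nu_t(x)\,dx=\beta(t)\Big(1+\frac{\rho+o(1)}t\Big).$$

As $\beta$ ultimately has constant sign, the contribution of $\beta\xi$ is at most $(1+o(1))|\beta(t)|\sup_{s\ge t}|\xi(s)|$ in absolute value. This is the stated bound on $\zeta$. ∎
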